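# When Is the Bounded Real Lemma Exact for Markovian Jump Large-scale Systems with Local Mode Dependent Uncertainties?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Markovian jump large-scale systems whose disturbances and uncertainties read only the local operation mode of their subsystem. The usual coupled linear matrix inequalities (LMIs) treat these inputs as if they knew the global mode. For each finite irreducible global mode process and each local mode, exactly one of two cases occurs. Either the LMIs give the exact $H_\infty$ norm of every mean square stable subsystem, or they overestimate it by arbitrarily large factors on suitable subsystems of unrestricted order. A polynomial-time test on the transition rates decides which. The same alternative holds for the robust stability margin of the interconnected system under given controllers. Moreover, for a stationary initial distribution, no algorithm approximates the true norm within a fixed factor for all mode processes. A second-order example illustrates the gap.

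## I. Introduction

Power networks and other large-scale systems consist of subsystems that fail, are repaired and change their operating points. A common model gives each subsystem a local operation mode and assumes that the vector of all local modes, called the global mode, is a Markov process. A single local mode is then usually not Markovian.

Decentralized control of such systems under integral quadratic constraints (IQCs) has been studied in two settings. For controllers that know the global mode, necessary and sufficient conditions are given in [1], [2]. For controllers that know only the local mode, sufficient conditions are given by Xiong, Ugrinovskii and Petersen [3] for stabilization, and by Zhuansun and Xiong [4] for $H_\infty$ control. The basic tool in [4] is the bounded real lemma, which is exact for inputs adapted to the whole Markov process [5], [6]. Versions of the lemma exist for controllers with partial mode observations [7] and for chains on Borel spaces [8].

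In the model of [4], the controllers are not the only objects with restricted information. The operators that generate the uncertainties also take only the local mode history as their mode argument. The proofs then apply the bounded real lemma to the global mode, which grants the uncertainties information they do not have. This paper asks how much is lost in that step. The question does not appear to have been treated before. It also arises when a semi-Markov process is made Markovian by adding fictitious phases [9], [10], since no disturbance can observe those phases.

The answer depends on a property of the transition rates, called self-prediction below. If it holds, nothing is lost for any stable plant. If it fails, however slightly, the loss over plants of arbitrary order is unbounded (Theorems 1 and 2). In particular, the loss is unbounded for every phase-type model with a non-exponential sojourn time. For a stationary initial distribution, no other computable test has bounded loss on all mode processes (Theorem 3). Self-prediction is related to lumpability [11] and to immersion of filtrations, which was used in [12] to compare Markov properties of the components of a chain. Those works do not concern system gains.

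Section II collects the preliminaries and Section III states the problem. The theorems are proved in Section IV. Section V contains an example, and Section VI gives the conclusions.

*Notation:* $\mathbf 1$ is the column vector of ones, $\mathbb I\{\cdot\}$ is an indicator, and $\star$ marks a block fixed by symmetry. Distributions are row vectors. $|\cdot|$ is the Euclidean norm, and $|\cdot|_\infty$ is the maximum norm or its induced matrix norm. "Adapted" means progressively measurable.

## II. Preliminaries

Let $\eta_t$ be an irreducible Markov process on $\mathcal M=\{1,\dots,M\}$ with rate matrix $Q=(q_{\mu\nu})$ and stationary distribution $\pi$. A local mode is a process $\sigma_t=\psi(\eta_t)$, where $\psi$ is any map on $\mathcal M$. Let $\mathcal F_t$ and $\mathcal G_t$ be generated by $\eta|_{[0,t]}$ and $\sigma|_{[0,t]}$, respectively. A subscript $p$ or $\mu$ specifies the initial distribution or the initial mode, and $\|w\|_p^2=\mathbb E_p\int_0^\infty|w|^2dt$. Consider the system

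$$\dot x=A(\sigma_t)x+B(\sigma_t)w,\qquad z=C(\sigma_t)x. \tag{1}$$

It is mean square stable (MSS) if $\mathbb E|x(t)|^2\to0$ for $w=0$ and all initial conditions.

**Definition 1.** Let (1) be MSS and $x(0)=0$. The *local gain* $\gamma_{\rm loc}(p)$ is the supremum of $\|z\|_p/\|w\|_p$ over $\mathcal G_t$-adapted $w$ with $0<\|w\|_p<\infty$. The *global gain* $\gamma_{\rm glob}$ is the same supremum over $\mathcal F_t$-adapted $w$ and all $p$.

Clearly $\gamma_{\rm loc}(p)\le\gamma_{\rm glob}$. Both terms will also be used for other causal linear operators. The bounded real lemma computes the global gain.

**Lemma 1** ([5], [6])**.** *Let (1) be MSS and $\gamma>0$. Then $\gamma_{\rm glob}<\gamma$ if and only if there are $P_\mu>0$ such that, for all $\mu$ and with $A,B,C$ evaluated at $\psi(\mu)$,*

$$\begin{bmatrix}A^TP_\mu+P_\mu A+\sum_\nu q_{\mu\nu}P_\nu+C^TC&P_\mu B\\ \star&-\gamma^2I\end{bmatrix}<0. \tag{2}$$

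A *test of length $T$* is a bounded measurable function $f$ of $\sigma|_{[0,T]}$. It defines the matrix

$$\Gamma[f]_{\mu\nu}=\mathbb E_\mu\big[f\,\mathbb I\{\eta_T=\nu\}\big].$$

By the Markov property, multiplying tests that read consecutive intervals multiplies their matrices. Hence the vectors $\Gamma[f]\mathbf 1=(\mathbb E_\mu f)_\mu$ form a subspace $\mathcal U\subseteq\mathbb R^M$ that is invariant under every $\Gamma[f]$.

**Definition 2.** Modes $\mu$ and $\nu$ are *equivalent* if $\sigma$ has the same law under $\mathbb P_\mu$ and $\mathbb P_\nu$, that is, if $u(\mu)=u(\nu)$ for all $u\in\mathcal U$. The local mode is *self-predicting* if, for every $\mu$ and every local mode value $a$, all elements of

$$\{\nu:\ \psi(\nu)=a\ \text{ and }\ (\nu=\mu\text{ or }q_{\mu\nu}>0)\}$$

are equivalent.

Let $J_a=\operatorname{diag}(\mathbb I\{\psi(\mu)=a\})$. Tests that read finitely many times already span $\mathcal U$. Thus $\mathcal U$ is the smallest subspace that contains $\mathbf 1$ and is invariant under $Q$ and all $J_a$. For rational $Q$, self-prediction can therefore be checked in polynomial time by linear algebra.

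## III. Problem Statement

Consider the large-scale system of [4] with given local mode dependent controllers and no exogenous disturbance. Its closed-loop subsystems are

$$\dot x_i=A_i(\eta_{i,t})x_i+E_i(\eta_{i,t})r_i+F_i(\eta_{i,t})\xi_i,\qquad \zeta_i=H_i(\eta_{i,t})x_i, \tag{3}$$

where $\eta_{i,t}=\psi_i(\eta_t)$ and $i=1,\dots,N$. Each subsystem is assumed to be MSS when $r_i=0$ and $\xi_i=0$. As in [4], the local uncertainties and the interconnections are generated by operators

$$\xi_i(t)=\phi_i^\xi\big(t,\zeta_i|_0^t,\eta_i|_0^t\big),\qquad r_i(t)=\phi_i^r\big(t,(\zeta_j|_0^t)_{j\ne i},\eta_i|_0^t\big). \tag{4}$$

The loop is assumed to be well posed: its solution is unique, depends causally and measurably on the mode path, and has finite mean energy on bounded intervals. Fix matrices $\bar S_i,\tilde S_i>0$.

**Definition 3.** The operators (4) are *admissible of size $\rho>0$* for the initial condition $(x_0,\eta_0)$ if, along some sequence $t_l\to\infty$ and for all $i$,

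$$\begin{aligned}
\mathbb E\int_0^{t_l}\big(\rho^2|\zeta_i|^2-|\xi_i|^2\big)dt&\ge-x_{i0}^T\bar S_ix_{i0},\\
\mathbb E\int_0^{t_l}\Big(\rho^2\sum_{j\ne i}|\zeta_j|^2-|r_i|^2\Big)dt&\ge-x_{i0}^T\tilde S_ix_{i0}.
\end{aligned}\tag{5}$$

**Definition 4.** The system is *robustly stable at size $\rho$* if, for each $(x_0,\eta_0)$, the energy $\sum_i(\|x_i\|^2+\|\xi_i\|^2+\|r_i\|^2)$ is bounded uniformly over the admissible operators. The supremum of these $\rho$ is the *margin* $\rho_*$.

This is the absolute stability notion customary with IQCs, and it implies $\mathbb E|x(t)|^2\to0$. The standard test asks for $\tau_i,\theta_i>0$ and $P_i(\mu)>0$ such that, for all $i$ and $\mu$,

$$\begin{bmatrix}\Upsilon_i(\mu)&P_i(\mu)F_i&P_i(\mu)E_i\\ \star&-\tau_iI&0\\ \star&\star&-\theta_iI\end{bmatrix}<0. \tag{6}$$

Here the system matrices are evaluated at $\psi_i(\mu)$, $\hat\theta_i=\sum_{j\ne i}\theta_j$, and

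$$\Upsilon_i(\mu)=A_i^TP_i(\mu)+P_i(\mu)A_i+\sum_\nu q_{\mu\nu}P_i(\nu)+\rho^2(\tau_i+\hat\theta_i)H_i^TH_i.$$

Let $\rho_{\rm LMI}$ be the supremum of the $\rho$ for which (6) is feasible. The problem is to determine, for a given mode process, how large $\gamma_{\rm glob}/\gamma_{\rm loc}(p)$ and $\rho_*/\rho_{\rm LMI}$ can be.

**Remark 1.** Every controller obtained from [4, Theorem 1] satisfies (6) with $\rho=1$. This follows by substituting the gain mismatch for the auxiliary input in inequality (18) of [4]. That design therefore inherits any conservatism of (6).

## IV. The Main Results

Four lemmas are needed. The first describes the self-predicting case.

**Lemma 2.** *Let $\sigma$ be self-predicting, and let $\kappa_t$ be the equivalence class of $\eta_t$. The total rate from $\mu$ into any class depends only on the class of $\mu$, so $\kappa_t$ is an irreducible Markov process. Moreover, $\kappa_t$ is a function of $\kappa_0$ and $\sigma|_{[0,t]}$.*

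*Proof.* By Definition 2, jumps that preserve $\sigma$ preserve the class. For $a\ne\psi(\mu)$, let $q(\mu,a)$ be the total rate from $\mu$ into $\psi^{-1}(a)$. If it is positive, all these jumps enter one class $c(\mu,a)$, and

$$(QJ_au)(\mu)=q(\mu,a)\,u(c(\mu,a)),\qquad u\in\mathcal U.$$

Since $QJ_au\in\mathcal U$, the left side depends only on the class of $\mu$. Taking $u=\mathbf 1$ shows the same for $q(\mu,a)$, and general $u$ then shows it for $c(\mu,a)$. Both assertions follow. ∎

The next lemma is an instance of the merging of opinions of Blackwell and Dubins [13]. It holds for every local mode.

**Lemma 3.** *For all $p$ and all $u\in\mathcal U$,*

$$\lim_{T\to\infty}\mathbb E_p\big|\mathbb E_p[u(\eta_T)\mid\eta_0,\mathcal G_T]-\mathbb E_p[u(\eta_T)\mid\mathcal G_T]\big|=0.$$

*Proof.* Put $b_T^\mu=\mathbb P_p(\eta_0=\mu\mid\mathcal G_T)$. The expectation in question equals

$$\sum_\mu\mathbb E_p\Big|\mathbb E_p\big[(\mathbb I\{\eta_0=\mu\}-b_T^\mu)\,u(\eta_T)\mid\mathcal G_T\big]\Big|. \tag{7}$$

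Write $u=\Gamma[f]\mathbf 1$ with $f$ of length $S$. By the Markov property, $u(\eta_T)$ may be replaced in (7) by $f(\sigma|_{[T,T+S]})$. The indicator may then be replaced by $b_{T+S}^\mu$. So (7) is at most $\sup|f|\sum_\mu\mathbb E_p|b^\mu_{T+S}-b_T^\mu|$, which tends to zero by martingale convergence. ∎

When self-prediction fails, some local histories make the initial mode almost irrelevant to prediction, yet leave the current class uncertain.

**Lemma 4.** *Suppose that $\sigma$ is not self-predicting. Then there are tests $f_k\ge0$ of lengths $T_k$ and an entrywise nonnegative matrix $Z$ with $\Gamma[f_k]\to Z$ such that, with $h=Z\mathbf 1$ and $\ell=\pi Z$:*

*(i) $h\in\mathcal U$, $\pi h=1$, and $Zu=(\ell u)h$ for all $u\in\mathcal U$;*

*(ii) $\ell$ is positive at two inequivalent modes;*

*(iii) if $d_k\to d$ in $\mathbb R^M$ and $Zd=0$, then for every $\mu$,*

$$\mathbb E_\mu\Big[f_k\,\big(\mathbb E_\mu[d_k(\eta_{T_k})\mid\mathcal G_{T_k}]\big)^2\Big]\to0.$$

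*Proof.* Define the uniformly bounded random matrices

$$(Z_T)_{\mu\nu}=\mathbb P_\pi(\eta_0=\mu,\ \eta_T=\nu\mid\mathcal G_T)/\pi_\mu.$$

Then $\pi Z_T$ is the law of $\eta_T$ given $\mathcal G_T$, and $\Gamma[f]=\mathbb E_\pi[fZ_T]$ for tests of length $T$. By (7) with $p=\pi$, the vector $Z_Tu-(\pi Z_Tu)Z_T\mathbf 1$ tends to zero in mean for each $u\in\mathcal U$.

Choose $\mu$, $a$ and inequivalent $\nu,\nu'$ that violate Definition 2. Choose $u_0\in\mathcal U$ with $u_0(\nu)\ne u_0(\nu')$. Under $\mathbb P_\mu$, the laws of $\sigma|_{[0,1]}$ on $\{\eta_1=\nu\}$ and on $\{\eta_1=\nu'\}$ are not mutually singular. Indeed, both charge the constant path if $a=\psi(\mu)$. Otherwise both have a positive density on the paths with a single jump to $a$. Hence

$$v_0:=\mathbb E_\pi\operatorname{Var}(u_0(\eta_1)\mid\eta_0,\mathcal G_1)>0.$$

By stationarity and the Markov property, for $T\ge1$,

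$$\mathbb E_\pi\operatorname{Var}(u_0(\eta_T)\mid\mathcal G_T)\ge\mathbb E_\pi\operatorname{Var}(u_0(\eta_T)\mid\mathcal F_{T-1}\vee\mathcal G_T)=v_0.$$

Take a weak limit point of the laws of $Z_T$ as $T\to\infty$. Every $Z$ in its support satisfies $\pi Z\mathbf 1=1$ and $Zu=(\pi Zu)Z\mathbf 1$ on $\mathcal U$. The variance of $u_0$ under $\pi Z$ has mean at least $v_0$. Fix $Z$ in the support for which this variance is positive. This gives (ii).

For each $k$ there is $T_k$ such that $\Omega_k=\{|Z_{T_k}-Z|_\infty<1/k\}$ has positive probability. Put $f_k=\mathbb I\{\Omega_k\}/\mathbb P_\pi(\Omega_k)$. Then $\Gamma[f_k]\to Z$, so $h\in\mathcal U$ and (i) holds.

For (iii), let $s$ be the sign of the inner conditional expectation, regarded as a test. The quantity in (iii) is at most

$$|d_k|_\infty\big(\Gamma[f_ks]d_k\big)_\mu=|d_k|_\infty\,\mathbb E_\pi\big[f_ks\,(Z_{T_k}d_k)_\mu\big]\le|d_k|_\infty\big(|Zd_k|_\infty+|d_k|_\infty/k\big),$$

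which tends to zero. ∎

The last lemma replaces delay operators by finite-dimensional systems. Its density argument follows the bilinear approximation of input-output maps [14], and the nilpotent matrices in it are the usual device of Magnus for free groups.

**Lemma 5.** *Let $\chi_n$ be tests of lengths $nT$, and let*

$$(\mathcal Tw)(t)=\sum_{n=1}^L\chi_n(\sigma|_{[t-nT,t]})\,w(t-nT), \tag{8}$$

*where terms with $nT>t$ are omitted. For each $\varepsilon>0$ there is a single-input single-output system (1), with constant $B,C$ and with $A(a)+A(a)^T\le-2I$ for all $a$, such that*

$$\gamma_{\rm glob}\ge\gamma^{\mathcal T}_{\rm glob}-\varepsilon,\qquad \gamma_{\rm loc}(p)\le\gamma_{\rm loc}^{\mathcal T}(p)+\varepsilon\quad\text{for all }p.$$

*Proof.* Precede $\mathcal T$ by the moving average $w\mapsto\delta^{-1}\int_{\max(0,t-\delta)}^tw\,ds$. This average is a contraction, preserves both kinds of adaptedness, and converges strongly to the identity as $\delta\to0$. So the local gains do not increase, and for small $\delta$ the global gain decreases by less than $\varepsilon/2$. The composition has the form

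$$z(t)=\int_0^te^{-(t-s)}K(\sigma|_{[s,t]})\,w(s)\,ds$$

with $K$ bounded and measurable. For any such kernel and any $\mathcal F_t$-adapted $w$, the Cauchy–Schwarz inequality and the Markov property give

$$\begin{aligned}\|z\|_p^2&\le\mathbb E_p\int_0^\infty w(s)^2\int_0^\infty e^{-t}K(\sigma|_{[s,s+t]})^2\,dt\,ds\\&\le\|w\|_p^2\,\max_\mu\int_0^\infty e^{-t}\,\mathbb E_\mu K(\sigma|_{[0,t]})^2\,dt.\end{aligned}\tag{9}$$

It therefore suffices to approximate $K$ in $L_2(\mathfrak m)$, where $\mathfrak m=\sum_\mu\int_0^\infty e^{-t}\operatorname{Law}_\mu(\sigma|_{[0,t]})\,dt$. This is a finite measure on the paths $((a_1,t_1),\dots,(a_j,t_j))$ with holding times $t_i>0$ and $a_i\ne a_{i+1}$. These paths form a countable disjoint union of open orthants.

A system with $A(a)=-I+Y(a)$ and $Y(a)+Y(a)^T\le0$ has the kernel

$$Ce^{Y(a_j)t_j}\cdots e^{Y(a_1)t_1}B.$$

These kernels are bounded and continuous. Direct sums and Kronecker sums of the $Y(a)$ show that they form an algebra. The algebra contains $1$ and $e^{-\sum t_i}$, so it separates paths of different durations.

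Now take two distinct paths of equal duration. Form their products of exponentials with unspecified matrices $X(a)$, and multiply one by the inverse of the other. After cancellation there remains a nonempty product $e^{s_1X(b_1)}\cdots e^{s_mX(b_m)}$ with $s_i\ne0$ and $b_i\ne b_{i+1}$. In dimension $m+1$, put $X(b)=\sum_{i:b_i=b}e_ie_{i+1}^T$. Then $X(b)^2=0$, and the $(1,m+1)$ entry of the product is $s_1\cdots s_m\ne0$. Since $X(b)$ has spectral norm at most one, $Y=X-I$ is allowed, and it separates the two paths for suitable $B,C$.

By continuity and the Lindelöf property, countably many of the kernels separate all paths, so they generate the Borel $\sigma$-field. The functional monotone class theorem now gives density in $L_2(\mathfrak m)$. ∎

The principal result can now be stated.

**Theorem 1.** *Let $\eta_t$ be finite and irreducible, and let $\sigma_t=\psi(\eta_t)$.*

*(a) If $\sigma$ is self-predicting, then $\gamma_{\rm loc}(p)=\gamma_{\rm glob}$ for every MSS system (1) and every $p$.*

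*(b) Otherwise, for every $R>0$ there is a single-input single-output system (1), with constant $B,C$ and with $A(a)+A(a)^T\le-2I$ for all $a$, such that $\gamma_{\rm glob}>R\sup_p\gamma_{\rm loc}(p)$.*

*Proof.* Step 1 proves (a). Step 2 constructs an operator (8) with $L$ terms. Step 3 shows that these terms are almost orthogonal for every locally adapted input. Step 4 shows that a globally adapted input can make them add coherently.

*Step 1.* By Lemma 2, under $\mathbb P_\mu$ the processes $\sigma$ and $\kappa$ generate the same filtration. Thus $\max_\mu\gamma_{\rm loc}(\mu)$ is the global gain of (1) regarded as a system driven by $\kappa$. A solution of (2) for $\kappa$ gives one for $\eta$, by taking $P_\mu$ constant on classes. Lemma 1 therefore gives $\max_\mu\gamma_{\rm loc}(\mu)=\gamma_{\rm glob}$.

Let $0\le\gamma<\gamma_{\rm glob}$. Choose $\mu$ and a bounded causal functional $w$ of $\sigma$, vanishing after a fixed time, with $\|z\|_\mu>\gamma\|w\|_\mu$. The vector $u(\nu)=\|z\|_\nu^2-\gamma^2\|w\|_\nu^2$ is a limit of expectations of tests. So $u\in\mathcal U$, and $u(\mu)>0$.

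By Lemmas 2 and 3, $\mathbb E_p[u(\eta_T)\mid\mathcal G_T]-u(\eta_T)\to0$ in mean. Since $\mathbb P_p(\eta_T=\mu)\to\pi_\mu>0$, the event $\Omega'=\{\mathbb E_p[u(\eta_T)\mid\mathcal G_T]>0\}$ has positive probability for large $T$. Start $w$ at time $T$ on $\Omega'$, and use zero input otherwise. This input is $\mathcal G_t$-adapted and gives

$$\|z\|_p^2-\gamma^2\|w\|_p^2=\mathbb E_p[\mathbb I\{\Omega'\}u(\eta_T)]>0.$$

Hence $\gamma_{\rm loc}(p)>\gamma$, which proves (a).

*Step 2.* Take $Z,h,\ell,f_k$ from Lemma 4, and inequivalent $\nu,\nu'$ with $\ell_\nu,\ell_{\nu'}>0$. Choose an indicator test $\varphi$ with $\mathbb E_\nu\varphi\ne\mathbb E_{\nu'}\varphi$, and regard it as a test of a larger length $T_0$.

As $T_0\to\infty$, we have $y:=e^{QT_0}h\to\mathbf 1$ and $\Gamma[\varphi]h\to(\mathbb E_\mu\varphi)_\mu$. Fix $T_0$ such that $(\Gamma[\varphi]h)_\mu/y_\mu$ takes different values at $\nu$ and $\nu'$. Put

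$$\lambda=\ell y>0,\qquad g=\varphi-\ell\,\Gamma[\varphi]h/\lambda,\qquad d=\Gamma[g]h/\lambda.$$

Then $|g|\le1$, $d\in\mathcal U$ and $\ell d=0$, so $Zd=0$. The vector $d$ cannot vanish at both $\nu$ and $\nu'$, and we may assume $d(\nu)\ne0$.

Consider blocks of length $T=T_0+T_k$. In each block, $g$ reads the first $T_0$ time units and $\alpha=(f_k/\lambda)^{1/2}$ reads the remainder. The matrix of the block test $\alpha^2$ is

$$W_k=e^{QT_0}\Gamma[f_k]/\lambda\ \longrightarrow\ W=e^{QT_0}Z/\lambda.$$

Since $y\in\mathcal U$, Lemma 4(i) gives $Zy=\lambda h$. Hence $W^n\mathbf 1=y/\lambda$ for $n\ge1$, and $ZW^n\mathbf 1=h$ for $n\ge0$. For each $n\ge1$ it follows that

$$d_{k,n}:=\lambda^{-1}\Gamma[g]\,\Gamma[f_k]\,W_k^{n-1}\mathbf 1\ \longrightarrow\ d\qquad(k\to\infty). \tag{10}$$

Put $c=2+|y|_\infty/\lambda$ and fix an integer $L$. For large $k$, we have $W_k^n\mathbf 1\le c\mathbf 1$ for $0\le n\le L$.

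For an offset $s\in[0,T)$, let $t_m=s+mT$ and $w_m=w(t_m)$. Let $g_m,\alpha_m$ be the values of $g,\alpha$ on the block $[t_m,t_{m+1}]$. Define $\mathcal T$ by

$$(\mathcal Tw)(t_n)=z_n=\sum_{m=\max(0,n-L)}^{n-1}w_m\,g_m\,\alpha_m\alpha_{m+1}\cdots\alpha_{n-1}. \tag{11}$$

This operator has the form (8). Energies are obtained by summing over $n$ and integrating over $s$.

*Step 3.* Let $w$ be $\mathcal G_t$-adapted and let $p$ be arbitrary. The $m$-th term of (11) has mean square at most $c\,\mathbb Ew_m^2$.

For $j<m$, put $V=w_jg_j\alpha_j\cdots\alpha_{m-1}$. Both $V$ and $w_m$ are $\mathcal G_{t_m}$-measurable. Conditioning on $\mathcal F_{t_m}$ and then on $\mathcal G_{t_m}$ shows that the product of the $j$-th and $m$-th terms has mean

$$\mathbb E[w_mVD],\qquad D=\mathbb E[d_{k,n-m}(\eta_{t_m})\mid\mathcal G_{t_m}].$$

Let $t'=t_m-T_k$. By Jensen's inequality, $\mathbb E[V^2D^2]$ does not decrease when $\mathcal G_{t_m}$ is replaced by $\mathcal F_{t'}\vee\mathcal G_{t_m}$ in $D$. Also,

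$$V^2\le\big(w_j^2\alpha_j^2\cdots\alpha_{m-2}^2\big)\,\alpha_{m-1}^2.$$

The bracket is $\mathcal F_{t'}$-measurable and has mean at most $c\,\mathbb Ew_j^2$. The last factor is $f_k/\lambda$ evaluated on $[t',t_m]$. The Markov property at $t'$, together with (10) and Lemma 4(iii), therefore gives

$$\mathbb E[V^2D^2]\le\varepsilon_k^2\,\mathbb Ew_j^2,\qquad\varepsilon_k\to0.$$

Since $1\le n-m\le L$, the number $\varepsilon_k$ can be chosen independently of $p,s,w,j,m,n$.

Each cross term is thus at most $\varepsilon_k(\mathbb Ew_j^2+\mathbb Ew_m^2)/2$ in absolute value. So $\mathbb Ez_n^2\le(c+L\varepsilon_k)\sum_m\mathbb Ew_m^2$, with $m$ ranging as in (11). Each $m$ occurs for $L$ values of $n$. For large $k$ we obtain

$$\sup_p\gamma^{\mathcal T}_{\rm loc}(p)^2\le(c+1)L. \tag{12}$$

*Step 4.* Take $p=\pi$, and put $\Pi_m=\alpha_0\cdots\alpha_{m-1}$ with $\Pi_0=1$. Use the $\mathcal F_t$-adapted input $w_m=\Pi_m\mathbb I\{\eta_{t_m}=\nu\}$ for $m<L$, and $w_m=0$ afterwards. Then $\sum_m\mathbb Ew_m^2\le cL$. For $n\le L$,

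$$z_n=\Pi_n\sum_{m<n}g_m\mathbb I\{\eta_{t_m}=\nu\},$$

and therefore

$$\mathbb E[z_n\Pi_n]=\sum_{m<n}(\pi W_k^m)_\nu\,d_{k,n-m}(\nu)\ \longrightarrow\ d(\nu)\sum_{m<n}(\pi W^m)_\nu.$$

Choose $\beta>0$ with $e^{QT_0}\ge\beta\mathbf 1\pi$ entrywise. For $m\ge1$ the number $\pi W^{m-1}\mathbf 1$ equals $1$ or $1/\lambda$, so

$$(\pi W^m)_\nu\ge\beta\min(1,1/\lambda)\,\ell_\nu/\lambda>0.$$

Also $\pi_\nu>0$. Hence there is $c'>0$, independent of $L$, such that $|\mathbb E[z_n\Pi_n]|\ge c'n$ for all $n\le L$ once $k$ is large. Since $\mathbb E\Pi_n^2\le c$, we get $\mathbb Ez_n^2\ge c'^2n^2/c$. Summing over $n\le L$ yields

$$(\gamma^{\mathcal T}_{\rm glob})^2\ge c'^2L^2/(3c^2). \tag{13}$$

Choose $L$ large, then $k$ large, and apply Lemma 5 with $\varepsilon=1$. Part (b) follows from (12) and (13). ∎

**Remark 2.** Self-prediction says that, given $\eta_0$, the global history adds nothing to the local history in predicting $\sigma$. One direction is Lemma 2, and the other is the inequality $v_0>0$ in the proof of Lemma 4. It differs from the Markov property of $\sigma$. A cycle of four modes with distinct rates, labelled $a,b,a,b$, is self-predicting but not Markovian. Section V gives a local mode that is Markovian under $\pi$ but not self-predicting.

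**Corollary 1.** *(i) If $q_{\mu\nu}>0$ for all $\mu\ne\nu$, case (a) occurs exactly when $Q$ is lumpable under $\psi$, that is, when $\sum_{\psi(\nu)=a}q_{\mu\nu}$ depends only on $\psi(\mu)$ and $a$.*

*(ii) Let $\sigma$ be semi-Markov with phase-type sojourn times. Let $\eta$ be the irreducible process of mode and phase, in which the entry phase is drawn from a law depending only on the new mode. If some sojourn time is not exponential, case (b) occurs.*

*Proof.* In (i), self-prediction means that each set $\psi^{-1}(a)$ is one class. This implies lumpability by Lemma 2. Conversely, under lumpability the law of $\sigma$ depends only on $\sigma_0$.

In (ii), suppose that $\sigma$ is self-predicting. The entry phases of a mode are successors of a common global mode, so they are equivalent. Every other phase is reached from them by jumps that preserve the class. All phases of the mode therefore have the same exit rate, and its sojourn time is exponential. ∎

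The next theorem carries the alternative over to the interconnected system. Its second step adapts the time-shift proof of the S-procedure due to Megretski and Treil [15], with a different random shift in each subsystem.

**Theorem 2.** *Fix a finite irreducible process $\eta_t$ and maps $\psi_1,\dots,\psi_N$. For every system (3) with MSS subsystems, $\rho_{\rm LMI}\le\rho_*$. Moreover:*

*(a) If all local modes are self-predicting, then $\rho_{\rm LMI}=\rho_*$ for every such system.*

*(b) Otherwise, for every $R>0$ there is such a system with $\rho_*>R\,\rho_{\rm LMI}$.*

*Proof.* The three assertions are proved in turn.

*Step 1.* Suppose that (6) holds. Apply Dynkin's formula to $\sum_ix_i^TP_i(\eta_t)x_i$ on $[0,t_l]$ and use (5). For some $\varepsilon>0$ this gives

$$\varepsilon\,\mathbb E\int_0^{t_l}\big(|x|^2+|\xi|^2+|r|^2\big)dt\le\sum_ix_{i0}^T\big(P_i(\eta_0)+\tau_i\bar S_i+\theta_i\tilde S_i\big)x_{i0}.$$

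Hence $\rho_{\rm LMI}\le\rho_*$.

*Step 2.* Let all local modes be self-predicting, let $0<\rho<\rho_*$, and fix $\eta_0=\mu$. Consider finite-energy inputs $v=(\xi_i,r_i)_{i\le N}$ in which $(\xi_i,r_i)$ is a causal functional of $\eta_i$ alone. With $\zeta_i$ the zero-state outputs, let $\Phi(v)\in\mathbb R^{2N}$ have the components

$$\rho^2\|\zeta_i\|^2-\|\xi_i\|^2,\qquad\rho^2\sum_{j\ne i}\|\zeta_j\|^2-\|r_i\|^2.$$

The closure $\mathcal C$ of $\{\Phi(v):\|v\|=1\}$ is compact.

To see that $\mathcal C$ is convex, take unit inputs $v,v'$. Form $v'_T$ by delaying the $i$-th part of $v'$ until the first time after $T$ at which the class process of $\eta_i$ takes its initial value. By Lemma 2, this is an almost surely finite stopping time of the filtration of $\eta_i$. By the strong Markov property, the delay preserves all input and output energies. The delayed signals vanish on $[0,T]$, so their inner products with the signals of $v$ tend to zero as $T\to\infty$. Thus, for $0\le s\le1$, the input $\sqrt s\,v+\sqrt{1-s}\,v'_T$ has norm tending to one, and its image tends to $s\Phi(v)+(1-s)\Phi(v')$.

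Next, $\mathcal C$ does not meet the nonnegative orthant. Fix $x_0$ with all $x_{i0}\ne0$, so that the right sides of (5) are at most $-\delta$ for some $\delta>0$. If $\mathcal C$ met the orthant, scaling would give inputs of arbitrarily large energy with $\Phi(v)\ge-\delta/2$ componentwise. Change the sign of each pair $(\xi_i,r_i)$, if necessary, so that its zero-state output has a nonnegative inner product with the free output from $x_{i0}$. The initial state then does not reduce $\|\zeta_i\|$, and (5) holds for all large times. These inputs are operators (4) that ignore their $\zeta$ arguments, so they contradict robust stability.

Strict separation now gives $(\tau,\theta)\ge0$ whose inner product with every point of $\mathcal C$ is negative. By compactness we may make all $\tau_i,\theta_i$ positive and keep the inner product below some $-\varepsilon<0$. For inputs acting on subsystem $i$ alone, this reads

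$$\rho^2(\tau_i+\hat\theta_i)\|\zeta_i\|^2\le(\tau_i-\varepsilon)\|\xi_i\|^2+(\theta_i-\varepsilon)\|r_i\|^2.$$

So the subsystem with input $(\tau_i^{1/2}\xi_i,\theta_i^{1/2}r_i)$ and output $\rho(\tau_i+\hat\theta_i)^{1/2}\zeta_i$ has $\gamma_{\rm loc}(\mu)<1$. Theorem 1(a) and Lemma 1 yield (6), which proves (a).

*Step 3.* Suppose that $\eta_i$ is not self-predicting. Let $(A_i,F_i,H_i)$ be the system $(A,B,C)$ of Theorem 1(b), and put $E_i=0$. For $j\ne i$, put $A_j=-I$ and let $E_j,F_j,H_j$ vanish. The loop that determines $(x_i,\xi_i)$ involves only $\eta_i$, so $\xi_i$ is locally adapted.

Let $\gamma=\max_\mu\gamma_{\rm loc}(\mu)$. By (5) and causality, the norms on $[0,t_l]$ satisfy $\|\xi_i\|\le\rho\gamma\|\xi_i\|+c_0$, where $c_0$ is independent of $l$ and of the operators. If $\rho\gamma<1$, this bounds $\xi_i$, and then all the other signals. Hence $\rho_*\ge1/\gamma$.

On the other hand, (6) implies (2) for this subsystem at level $1/\rho$, so $\rho_{\rm LMI}\le1/\gamma_{\rm glob}$. Since $\gamma_{\rm glob}>R\gamma$, part (b) follows. ∎

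**Remark 3.** Parts (b) of Theorems 1 and 2 are worst-case statements, and the order of the constructed system may grow with $R$. In Step 3 the critical subsystem receives no interconnection input. In a particular network the interconnection signals may reveal other modes, and the gap may be smaller.

One might hope to replace (2) by a better test. The last result rules this out for a stationary initial distribution. It uses a theorem of Condon and Lipton [16]; see [17, Sections 2 and 4]. The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words. For each $0<\delta<1/2$, no algorithm distinguishes automata of value at most $\delta$ from those of value at least $1-\delta$. This holds for two letters, rational transition matrices and a single start state.

**Theorem 3.** *For every $R>1$ there is a fixed first-order system (1), with five local modes and all $A(a)\le-1$, for which no algorithm can take an arbitrary irreducible rational $Q$ and a map $\psi$ and return a rational number between $\gamma_{\rm loc}(\pi)/R$ and $R\,\gamma_{\rm loc}(\pi)$.*

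*Proof.* Take an automaton with transition matrices $X_1,X_2$, start state $j_0$ and value $v$. The global modes are pairs $(a,j)$, where $a\in\{0,\dots,4\}$ is the local mode and $j$ is an automaton state. The transitions are:

- $(0,j)\to(a,j')$ at rate $X_a(j,j')$, and $(a,j)\to(0,j)$ at rate 1, for $a=1,2$;
- $(0,j)\to(3,j)$ at rate 1;
- $(3,j)\to(4,j_0)$ if $j$ is accepting, and $(3,j)\to(0,j_0)$ otherwise, at rate 1;
- $(4,j_0)\to(0,j_0)$ at rate 1.

Keeping only the modes reachable from $(0,j_0)$ makes the process irreducible. Call an exit from local mode 3 a reset. Between resets, the letters and holding times are independent of $j$. Extend the stationary process to negative times. Given the entire local past and $\sigma_s=3$, the probability that $j$ is accepting equals the acceptance probability of the word read since the last reset. Given only $\mathcal G_s$, it is therefore at most $v$.

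Let $B(a)=\mathbb I\{a=3\}$, $C(a)=\mathbb I\{a=4\}$, $A(3)=A(4)=-1$, and $A(a)=-1-\Lambda$ otherwise, with $\Lambda>0$. In the notation of (9), write the kernel as $K_0+K_1$, where $K_0$ is the indicator of the paths with the single jump $3\to4$. Then

$$\mathbb E_\pi\big[K_0(\sigma|_{[s,s+t]})^2\mid\mathcal G_s\big]\le v\,te^{-t}.$$

Every other path from 3 to 4 contains a complete sojourn in mode 0. The first such sojourn is exponential with rate 3, so $\mathbb E_\mu K_1^2\le3/(3+2\Lambda)$. The two inequalities in (9) give

$$\gamma_{\rm loc}(\pi)\le\sqrt v/2+\sqrt{3/(3+2\Lambda)}.$$

For a lower bound, fix a word with acceptance probability $v'$. Wait until a reset is first followed by exactly this word and then by mode 3, and apply $w=1$ during that sojourn. The mean input energy is 1, and the state at the end of the sojourn has mean square $1/3$. Independently, mode 4 follows with probability $v'$. The output energy is therefore at least $\frac{v'}3\int_0^\infty e^{-3t}dt=v'/9$. Thus $\gamma_{\rm loc}(\pi)\ge\sqrt v/3$.

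Choose $\delta$ small and an integer $\Lambda$ large, so that

$$\sqrt{1-\delta}/3>R^2\Big(\sqrt\delta/2+\sqrt{3/(3+2\Lambda)}\Big).$$

An approximation within the factor $R$ would distinguish $v\le\delta$ from $v\ge1-\delta$, which is impossible. ∎

**Remark 4.** Theorem 3 concerns the initial distribution $\pi$. It makes no assertion about $\max_\mu\gamma_{\rm loc}(\mu)$ or about $\rho_*$.

## V. Numerical Example

Let the first subsystem have local mode $\sigma\in\{0,1,-1\}$, and let the second have local mode $s\in\{1,-1\}$. The global modes $(\sigma,s)$ are $(0,1)$, $(0,-1)$, $(1,1)$ and $(-1,-1)$, with

$$Q=\begin{bmatrix}-1&0&1&0\\0&-1&0&1\\0.5&0.5&-1&0\\0.5&0.5&0&-1\end{bmatrix}.$$

Here $\pi$ is uniform, and under $\pi$ the process $\sigma$ is Markovian. It is not self-predicting, because $s$ announces its next sign. For $\epsilon>0$, take the first subsystem to be

$$\dot x_1=-x_1+\mathbb I\{\sigma=0\}\,w,\qquad\dot x_2=-\epsilon x_2+\sigma x_1,\qquad z=x_2.$$

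To bound the local gain, put $c_1=1/(2\epsilon(2+\epsilon))$, $c_0=c_1/(2+\epsilon)$, $b_0=c_1/4$ and $b_1=3c_1/4$. For $w=0$, the generator maps

$$V=b_{|\sigma|}x_1^2+2c_{|\sigma|}\,s\,x_1x_2+x_2^2/(2\epsilon)$$

to $-z^2$. Dynkin's formula then gives

$$\|z\|^2=2\,\mathbb E\int_0^\infty\mathbb I\{\sigma=0\}\,w\,(b_0x_1+c_0\,s\,x_2)\,dt.$$

Let $w$ be locally adapted and $\sigma_t=0$. Either no jump has occurred and $x_2=0$, or $s$ has mean zero given $\mathcal G_t$. The second term therefore vanishes. Since $\|x_1\|\le\|w\|$, we obtain $\gamma_{\rm loc}(p)^2\le2b_0\le1/(8\epsilon)$ for all $p$.

To bound the global gain, apply $w=s\,\mathbb I\{\sigma=0\}$ on a long interval under $\pi$. Its mean power is $1/2$. The means $m_0=\mathbb E[sx_1\mathbb I\{\sigma=0\}]$ and $m_1=\mathbb E[\sigma x_1]$ satisfy

$$\dot m_0=-2m_0+\tfrac12,\qquad\dot m_1=-2m_1+m_0.$$

Hence $m_1\to1/8$ and $\mathbb Ez\to1/(8\epsilon)$, so $\gamma_{\rm glob}^2\ge1/(32\epsilon^2)$. Table I lists the resulting bounds.

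**Table I.** Bounds on the two gains.

| $\epsilon$ | $\gamma_{\rm loc}(p)\le$ | $\gamma_{\rm glob}\ge$ | ratio $\ge$ |
|---|---|---|---|
| $10^{-2}$ | 3.54 | 17.67 | 5 |
| $10^{-4}$ | 35.36 | 1767 | 50 |
| $10^{-6}$ | 353.6 | 176776 | 500 |

Use this subsystem with $\epsilon=10^{-4}$ in Step 3 of the proof of Theorem 2. The resulting network has $\rho_*>0.028$, whereas $\rho_{\rm LMI}<0.00057$.

Corollary 1 also applies to the mode process in the example of [4], whose off-diagonal rates are all positive. The exit rate from local mode 1 depends on the global mode in all three subsystems. It is $0.15$ or $1.9$ in the first, $0.25$ or $1.05$ in the second, and $0.3$ or $0.5$ in the third. Each of these local modes therefore falls under case (b), although nothing is asserted about the particular system matrices used there.

## VI. Conclusions

For finite irreducible mode processes, this paper has determined when global mode LMIs are exact for inputs that read only a local mode. They are exact for all stable systems when the local modes are self-predicting. Otherwise no constant bounds their conservatism over systems of all orders. This holds both for the $H_\infty$ norm and for the robust stability margin under given controllers. For a stationary initial distribution, the true norm cannot in general be approximated by an algorithm. It remains open whether the gap in Theorem 1(b) can always be made unbounded with systems of one fixed order, as it is in Section V.
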